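# Strong convergence of the affine scaling algorithm for semidefinite programming: a sharp condition on the step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Qian, Liao and Sun gave a step size rule under which every accumulation point of the affine scaling algorithm for convex semidefinite programming is optimal, provided that the optimal set is nonempty and bounded. They left the convergence of the iterates open. We settle this question for linear and convex quadratic objectives and, more generally, for objectives $g(\mathcal BX)+C\bullet X$, where $g$ is convex, continuously differentiable, and has a positive definite Hessian at the solution. Suppose that an interior feasible point and an optimal solution exist, and start the $k$th Armijo search from Dikin's step of radius $a_k\in(0,1)$. If $\sum a_k=\infty$ and $\sum a_k^2<\infty$, then from every interior feasible point the iterates converge to a point in the relative interior of the optimal set. Nondegeneracy, strict complementarity and boundedness of the optimal set are not needed. Both conditions on $\{a_k\}$ are necessary. In particular, we construct one linear problem on which, from an open set of starting points, the iterates accumulate on a whole circle of optimal solutions whenever $\sum a_k^2=\infty$. For general continuously differentiable convex objectives, we remove the assumption on the optimal set from the theorem of Qian, Liao and Sun.

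**Keywords** Affine scaling · Convex semidefinite programming · Convergence of iterates · Step size

**Mathematics Subject Classification** 90C22 · 90C25 · 90C51

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with $A\bullet B=\operatorname{tr}(AB)$. We study the convex semidefinite programming (SDP) problem

$$\min\ f(X)\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,\tag{P}$$

where $f:\mathcal S^n\to\mathbb R$ is convex and continuously differentiable. We write $\mathcal P^+$ for the feasible set, $\mathcal P^{++}$ for its positive definite elements, and $f^*\ge-\infty$ for the infimum of $f$ on $\mathcal P^+$.

The affine scaling algorithm goes back to Dikin [4]. In linear programming its iterates converge for the classical fixed step sizes, even under degeneracy [16], and the limit is optimal if each step covers a fixed fraction, at most $2/3$, of the way to the boundary [17]. For nonlinear objectives over polyhedra, see [10, 14, 15]. Qian and Liao [12] proved that in this setting the continuous affine scaling trajectory converges if the objective is convex and analytic and the optimal set is nonempty and bounded.

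SDP is harder. Muramatsu [11] found a linear SDP on which fixed step sizes lead to a non-optimal limit. The work closest to ours is that of Qian, Liao and Sun [13], who avoided this failure with a variable step size. Their Theorem 2 states that every accumulation point is optimal if the optimal set is nonempty and bounded. They asked whether a suitable choice of steps also gives convergence of the whole sequence, which they call *strong convergence*. Recent results on related Bregman methods do not answer this question. The bounds in [3] concern the objective values of mirror descent with logarithmic barriers, and the iterate convergence theory in [2] requires separable kernels.

This paper proves the following, assuming throughout that $\mathcal P^{++}\ne\emptyset$.

- For the step size rule of [13], and for a simpler rule, $f(X_k)\to f^*$ with no assumption on the optimal set (Theorem 1).
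- For solvable problems with linear, convex quadratic, or certain composite objectives (Assumption 2), square summable step radii give strong convergence under both rules. The limit lies in the relative interior of the optimal set (Theorem 2).
- Square summability cannot be weakened, even for linear objectives (Theorem 3). This yields an exact characterization of the radius sequences that guarantee strong convergence (Corollary 2). In particular, Dikin's method with a fixed radius can have divergent iterates on a linear SDP although its objective values converge to $f^*$.

Several tools are borrowed. The potential function in Lemma 2 is, up to a constant, that of [13], where it is traced to Losert and Akin [8]. Working with the gradient of the barrier is standard for continuous trajectories [1]. Comparing with a slightly shifted optimal solution appears in [3, 9]. Algebraic geometry was used to prove convergence of the SDP central path in [7].

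We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For $X\in\mathcal P^{++}$, let $S(X)$ be the matrix of the form $\nabla f(X)-\sum_i u_iA_i$ that minimizes $\|X^{1/2}SX^{1/2}\|_F$, and let $\nu(X)$ be the minimum. The affine scaling direction is $D(X)=-XS(X)X$, and the algorithm is

$$X_{k+1}=X_k+\alpha_kD(X_k),\qquad X_0\in\mathcal P^{++},\quad\alpha_k>0.\tag{1}$$

We put $S_k=S(X_k)$. The *radius* of the $k$th step is

$$\delta_k=\alpha_k\nu(X_k)=\|X_k^{-1/2}(X_{k+1}-X_k)X_k^{-1/2}\|_F .$$

Section 2 records properties of the direction, and Section 3 states the step size rules. Sections 4 and 5 prove optimality and strong convergence. Section 6 contains the counterexamples, and Section 7 concludes.

## 2 Properties of the affine scaling direction

The following assumption is always in force.

**Assumption 1** $\mathcal P^{++}\neq\emptyset$, and $A_1,\dots,A_m$ are linearly independent.

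The map $S$ is then continuous on $\mathcal P^{++}$, and (see [13, Theorem 1])

$$A_i\bullet D(X)=0,\qquad\nabla f(X)\bullet D(X)=-\nu(X)^2 .$$

Also $S(X)\bullet(Y-Y')=\nabla f(X)\bullet(Y-Y')$ for all $Y,Y'\in\mathcal P^+$. A point $X\in\mathcal P^{++}$ is optimal exactly when $S(X)=0$, and the algorithm stops at such a point. We therefore consider only infinite sequences with $S_k\ne0$.

**Lemma 1** *Let $X\succ0$, $S\in\mathcal S^n$, and suppose that $U=\alpha X^{1/2}SX^{1/2}\preceq\tau I$ with $0<\tau<1$. Then $X_+=X-\alpha XSX\succ0$, $\ln\det X_+\le\ln\det X-\alpha S\bullet X$, and*

$$X_+^{-1}=X^{-1}+\alpha S+R,\qquad0\preceq R\preceq\frac{\alpha^2}{1-\tau}SXS\preceq\frac{\|U\|^2}{1-\tau}X^{-1}.$$

*Proof* We have $X_+=X^{1/2}(I-U)X^{1/2}$. Now use $\ln\det(I-U)\le-\operatorname{tr}U$, $(I-U)^{-1}=I+U+U^2(I-U)^{-1}$ and $X^{-1/2}U^2X^{-1/2}=\alpha^2SXS$. □

When every step of (1) satisfies the hypothesis of Lemma 1 with the same $\tau$, we obtain

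$$X_{k+1}^{-1}=X_k^{-1}+\alpha_kS_k+R_k,\qquad0\preceq R_k\preceq\varepsilon_kX_k^{-1},\qquad\varepsilon_k=\frac{\delta_k^2}{1-\tau}.\tag{2}$$

For $X,Y\succ0$, let

$$W(Y,X)=X^{-1}\bullet Y-\ln\det(X^{-1}Y)=\sum_i(s_i-\ln s_i),$$

where the $s_i$ are the eigenvalues of $X^{-1}Y$. Then $W\ge n$, with equality only for $X=Y$, and $X^{-1}\bullet Y\le2W(Y,X)$. The sublevel sets of $W(Y,\cdot)$ are compact sets of positive definite matrices.

**Lemma 2** *For $Y\in\mathcal P^{++}$,*

$$W(Y,X_{k+1})\le W(Y,X_k)+\alpha_k\big(f(Y)-f(X_k)\big)+R_k\bullet Y,$$

*and $R_k\bullet Y\le2\varepsilon_kW(Y,X_k)$.*

*Proof* By Lemma 1, $W$ increases by at most $\alpha_kS_k\bullet(Y-X_k)+R_k\bullet Y$. By convexity, $S_k\bullet(Y-X_k)\le f(Y)-f(X_k)$. The last claim follows from (2). □

## 3 The step size rules

Fix $\beta,\sigma\in(0,1)$. The step size is chosen in two stages.

**Step 1:** Compute a trial step $\bar\alpha_k$ by one of the following rules.

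*Rule A.* Let $\bar\alpha_k=a_k/\nu(X_k)$, where $a_k\in(0,1)$. This is Dikin's step of radius $a_k$. Except in Corollary 2, we require

$$\sum_ka_k=\infty,\qquad\sum_ka_k^2<\infty.\tag{3}$$

*Rule B* (the rule of [13]). Let

$$\bar\alpha_k=\min\Big\{\frac{a_k}{\|S_kX_k\|\,c(\|S_k\|)},\ \tau\rho(X_k)\Big\},\qquad\rho(X)=\sup\{\rho>0\mid X+\rho D(X)\succ0\}.$$

Here $0<\tau<1$, $0<a_k\to0$, $\sum a_k=\infty$, and $c_1x\le c(x)\le\max(c_2x,c_3)$ for constants $0<c_1\le c_2$ and $c_3>0$.

**Step 2:** Let $\alpha_k$ be the largest $\alpha\in\{\bar\alpha_k\beta^l\}_{l\ge0}$ such that

$$f(X_k+\alpha D(X_k))\le f(X_k)-\sigma\alpha\,\nu(X_k)^2.\tag{4}$$

Such an $\alpha$ exists because $\nu(X_k)>0$, and $\alpha_k=\bar\alpha_k$ if $f$ is linear. Under both rules Lemma 1 applies at every step, with $\tau=\sup a_k$ for Rule A. Hence $X_k\in\mathcal P^{++}$, and $f(X_k)$ decreases.

## 4 Optimality of the affine scaling algorithm

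**Theorem 1** *Under Rule A or Rule B, $f(X_k)\to f^*$ for every $X_0\in\mathcal P^{++}$. In particular, every accumulation point of $\{X_k\}$ is optimal. The optimal set may be unbounded or empty.*

*Proof* Suppose that $\lim f(X_k)>f^*$. Since $\mathcal P^{++}$ is dense in $\mathcal P^+$, there are $Y\in\mathcal P^{++}$ and $\eta>0$ with $f(X_k)\ge f(Y)+\eta$ for all $k$.

Under Rule A, Lemma 2 gives $W(Y,X_{k+1})\le(1+2\varepsilon_k)W(Y,X_k)$ with $\sum\varepsilon_k<\infty$. Under Rule B, Lemma 1 gives

$$R_k\bullet Y\le\frac{\alpha_k^2\|S_kX_k\|\,\|S_k\|}{1-\tau}\operatorname{tr}Y\le\frac{\alpha_ka_k}{c_1(1-\tau)}\operatorname{tr}Y\le\alpha_k\eta$$

for large $k$, so $W(Y,X_k)$ is eventually nonincreasing. In both cases the iterates stay in a compact subset of $\mathcal P^{++}$ that contains no optimal point.

On this set $S$ and $D$ are bounded, $\rho$ is bounded away from zero, and $\nu\ge\nu_0>0$. Hence $\bar\alpha_k\ge\kappa a_k$ for some $\kappa>0$. By uniform continuity of $\nabla f$ on bounded sets, there is $\hat\alpha>0$ such that (4) holds for all $k$ and all $\alpha\le\hat\alpha$. Thus $\alpha_k\ge\min(\kappa a_k,\beta\hat\alpha)$, and $\sum\alpha_k=\infty$. But (4) gives $f(X_k)-f(X_{k+1})\ge\sigma\nu_0^2\alpha_k$, which contradicts $f(X_k)\ge f(Y)$. □

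## 5 Strong convergence of the affine scaling algorithm

In this section we add the following assumption.

**Assumption 2** Problem (P) has an optimal solution $X^*$, and $f(X)=g(\mathcal BX)+C\bullet X$. Here $\mathcal B:\mathcal S^n\to\mathbb R^p$ is linear, $p\ge0$, and $g:\mathbb R^p\to\mathbb R$ is convex and continuously differentiable. Moreover, $g$ is twice differentiable at $\mathcal BX^*$, with a positive definite Hessian $H$.

Linear and convex quadratic functions have this form. So does every convex $C^2$ function whose Hessian has a constant null space: let $\mathcal B$ be the orthogonal projection onto the complement of that null space. Invariance conditions on the Hessian were used for polyhedral problems in [10, 14].

We consider any sequence (1) in $\mathcal P^{++}$ such that

$$f(X_k)\downarrow f^*\quad\text{and}\quad\sum_k\delta_k^2<\infty.\tag{5}$$

Put $z(X)=H^{1/2}\mathcal B(X-X^*)$ and $\ell(X)=\nabla f(X^*)\bullet(X-X^*)$. Then

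$$f(X)-f^*=\ell(X)+q(z(X)),$$

where $\ell\ge0$ on $\mathcal P^+$, and $q$ is convex with $q(0)=0$ and $\nabla q(z)=z+o(|z|)$. By convexity, $q(z)\to0$ forces $z\to0$. Hence, with

$$\psi(X)=\ell(X)+|z(X)|^2,$$

the optimal set is $\{X\in\mathcal P^+\mid\psi(X)=0\}$.

Write $z_k=z(X_k)$ and $\Delta_k=f(X_k)-f^*>0$. Since $z_k\to0$, we may discard finitely many iterates and assume that, with $\tau=1/2$ in (2),

$$\delta_k\le\tfrac14,\qquad\prod_k(1+2\varepsilon_k)\le2,\qquad\psi(X_k)\le4\Delta_k,\qquad|\nabla q(z_k)-z_k|\le\tfrac1{256}|z_k|.\tag{6}$$

Define

$$t_k=\sum_{j<k}\alpha_j,\qquad\lambda_k=\sum_{j<k}\alpha_j\nabla q(z_j),\qquad G_k=X_0^{-1}+\sum_{j<k}R_j,$$

and let $w_k=X_k^{-1}\bullet X^*$ and $\Gamma_k=n+G_k\bullet X^*$. Summing (2) gives, for all $Y,Y'\in\mathcal P^+$,

$$X_k^{-1}\bullet(Y-Y')=G_k\bullet(Y-Y')+t_k\big(\ell(Y)-\ell(Y')\big)+\lambda_k^T\big(z(Y)-z(Y')\big).\tag{7}$$

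The choice $Y=X^*$, $Y'=X_k$ yields

$$w_k+G_k\bullet X_k+t_k\ell(X_k)=\Gamma_k-\lambda_k^Tz_k.\tag{8}$$

Convexity and the definition of $\delta_k$ also give

$$\alpha_k\Delta_k\le\alpha_kS_k\bullet(X_k-X^*)\le\delta_k(n+w_k).\tag{9}$$

The plan is to show that $X_k$ eventually stays close to a semialgebraic curve. We first need three lemmas.

**Lemma 3** *The sequences $X_k$, $w_k$, $\Gamma_k$, $t_{k+1}\Delta_k$ and $|\lambda_k|/\sqrt{t_k}$ $(k\ge1)$ are bounded.*

*Proof* We first show that

$$t_{k+1}\Delta_k\le96\,\Gamma_k\quad\text{for all }k.\tag{10}$$

Put $T=t_{k+1}$ and $h=T\Delta_k$. Since $\Gamma_k$ is nondecreasing, it suffices to treat those $k$ for which $t_{j+1}\Delta_j\le h$ for all $j\le k$.

Fix $j\le k$, and let $\theta=\Delta_k/(2\Delta_j)$ and $Y=(1-\theta)X^*+\theta X_j$. Then $f(Y)\le f(X_i)-\Delta_k/2$ for all $i\le k$. Since $Y\succeq\theta X_j$ and $1/\theta\le2T/t_{j+1}$,

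$$W(Y,X_j)\le w_j+n+n\ln(2T/t_{j+1}).$$

Applying Lemma 2 at steps $j,\dots,k$ and using $W\ge0$ and (6), we get

$$(T-t_j)\Delta_k\le4\big(w_j+n+n\ln(2T/t_{j+1})\big).$$

Multiply by $\alpha_j/T$ and sum over $j\le k$. Comparison with integrals gives $\sum\alpha_j(T-t_j)\ge T^2/2$ and $\sum\alpha_j\ln(T/t_{j+1})\le T$. Therefore

$$h\le8(\bar w+3n),\qquad\text{where }\bar w=\frac1T\sum_{j\le k}\alpha_jw_j.\tag{11}$$

Next we bound $\bar w$. Since $|z_j|\le2\sqrt{h/t_{j+1}}$, we have $L:=\sum_{j\le k}\alpha_j|z_j|\le4\sqrt{hT}$. By (6) and (9),

$$\begin{aligned}-\sum_{j\le k}\alpha_j\lambda_j^Tz_j&\le-\sum_{i<j\le k}\alpha_i\alpha_jz_i^Tz_j+\frac{L^2}{512}\\&\le\frac12\sum_{j\le k}\alpha_j^2|z_j|^2+\frac{hT}{32}\le\frac12\sum_{j\le k}\alpha_j(n+w_j)+\frac{hT}{32}.\end{aligned}$$

Averaging (8) now gives $\bar w\le\Gamma_k+(n+\bar w)/2+h/32$, that is, $\bar w\le2\Gamma_k+n+h/16$. With (11), this gives $h\le32\Gamma_k+64n\le96\Gamma_k$, which is (10).

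For every $k$, (6) and (10) imply $|z_j|\le2\sqrt{96\Gamma_k/t_{j+1}}$ for $j\le k$, and hence $|\lambda_k|\le8\sqrt{96\Gamma_kt_k}$. By (8),

$$w_k+G_k\bullet X_k\le1537\,\Gamma_k .$$

Thus $\Gamma_{k+1}\le\Gamma_k+\varepsilon_kw_k\le(1+1537\varepsilon_k)\Gamma_k$, so $\Gamma_k$ is bounded. The other claims follow, using $G_k\succeq X_0^{-1}$ for the boundedness of $X_k$. □

**Lemma 4** *For each $M>0$ there is a constant $K(M)$, independent of $k$, with the following property. If $Y\in\mathcal P^+$, $X_0^{-1}\bullet Y\le M$ and $t_k\psi(Y)\le M$, then $X_j^{-1}\bullet Y\le K(M)$ for all $j\le k$.*

*Proof* Apply (7) at index $j$ with $Y'=X_j$. By (2),

$$X_j^{-1}\bullet Y\le n+2M+|\lambda_j|\big(|z(Y)|+|z_j|\big)+\sum_{i<j}\varepsilon_i\,X_i^{-1}\bullet Y .$$

By Lemma 3 and $t_j|z(Y)|^2\le M$, the terms before the sum are bounded by a constant that does not depend on $j$, $k$ or $Y$. The discrete Gronwall inequality completes the proof. □

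We use two standard facts about semialgebraic functions of one variable [5]. A bounded one has a limit at $+\infty$. A positive one on $(0,1)$ equals $\kappa s^\gamma(1+o(1))$ as $s\downarrow0$, for some $\kappa>0$ and some rational $\gamma$.

**Lemma 5** *If no optimal solution is positive definite, then $t_k\to\infty$ and $\alpha_k/t_k\to0$.*

*Proof* If $t_k$ were bounded, Lemma 4 with $Y=X_0$ would bound $X_k^{-1}$. An accumulation point would then be a positive definite optimal solution. Hence $t_k\to\infty$.

Fix $M\ge1$ with $X_0^{-1}\bullet X_k\le M$ for all $k$, and for $s>0$ let

$$\varphi(s)=\max\{\det Y\mid Y\in\mathcal P^+,\ X_0^{-1}\bullet Y\le M,\ \psi(Y)\le s\}.$$

This function is semialgebraic. It is positive because $\psi(X_k)\to0$. By compactness it tends to $0$ as $s\downarrow0$. Thus $\varphi(s)=\kappa s^\gamma(1+o(1))$ with $\gamma>0$.

Let $Y$ attain $\varphi(1/t_k)$. Lemma 4 and the arithmetic–geometric mean inequality give $\det(X_k^{-1}Y)\le K':=(K(M)/n)^n$. Therefore

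$$\varphi(1/t_k)\le K'\det X_k\le K'\varphi(4\Delta_k),$$

and so $\liminf t_k\Delta_k>0$. Since $\alpha_k\Delta_k\to0$ by (9), we get $\alpha_k/t_k\to0$. □

**Theorem 2** *Under Assumptions 1 and 2, every sequence (1) in $\mathcal P^{++}$ that satisfies (5) converges to a point in the relative interior of the optimal set. Moreover, $f(X_k)-f^*=O\big(1/\sum_{j<k}\alpha_j\big)$.*

*Proof* The rate follows from Lemma 3. For convergence we distinguish two cases.

*Case 1: some optimal solution is positive definite.* For every such solution $Y$, Lemma 2 gives $W(Y,X_{k+1})\le(1+2\varepsilon_k)W(Y,X_k)$, so $W(Y,X_k)$ converges. Hence $\{X_k\}$ has a positive definite accumulation point $\bar X$, which is optimal. Taking $Y=\bar X$, we find $W(\bar X,X_k)\to n$, so $X_k\to\bar X$.

*Case 2: no optimal solution is positive definite.* Fix $N\ge1$. Below, $K$ denotes constants independent of both $k$ and $N$, and $o(\cdot)$ refers to $k\to\infty$ with $N$ fixed. For $t>0$, let $Y(t)$ be the unique minimizer of

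$$G_N\bullet Y+t\psi(Y)-\ln\det Y\quad\text{over }\mathcal P^{++}.$$

It exists because $G_N\succ0$ and $\psi\ge0$. It is characterized by the condition that, for all $Y,Y'\in\mathcal P^+$,

$$Y(t)^{-1}\bullet(Y-Y')=G_N\bullet(Y-Y')+t\big(\ell(Y)-\ell(Y')\big)+2t\,z(Y(t))^T\big(z(Y)-z(Y')\big).\tag{12}$$

In particular, $t\mapsto Y(t)$ is semialgebraic. Taking $Y=X^*$ and $Y'=Y(t)$ gives

$$X_0^{-1}\bullet Y(t)+t\psi(Y(t))\le\Gamma_N\le\Gamma:=\sup_k\Gamma_k .$$

Hence, as $t\to\infty$, the limits

$$Y_\infty=\lim Y(t),\qquad\mu=\lim2\sqrt t\,z(Y(t))$$

exist. They may depend on $N$, but $|\mu|\le2\sqrt\Gamma$.

For $k\ge N$, put $Y_k=Y(t_k)$ and $J_k=(X_k^{-1}-Y_k^{-1})\bullet(Y_k-X_k)$. Then

$$J_k=\operatorname{tr}\big(X_k^{-1}(Y_k-X_k)Y_k^{-1}(Y_k-X_k)\big)\ge\|Y_k-X_k\|_F^2/K.\tag{13}$$

Subtracting (12) from (7), with $Y=Y_k$ and $Y'=X_k$, gives

$$J_k+\big(\lambda_k-2t_kz(Y_k)\big)^T\big(z_k-z(Y_k)\big)=(G_k-G_N)\bullet(Y_k-X_k).$$

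By (2) and Lemma 4, the right-hand side is at most

$$\sum_{j=N}^{k-1}\varepsilon_j\,X_j^{-1}\bullet Y_k\le e_N:=K(\Gamma)\sum_{j\ge N}\varepsilon_j .$$

Let $d_k=\lambda_k-\sqrt{t_k}\,\mu$ and $r_k=z_k-\mu/(2\sqrt{t_k})$. By Lemma 3, $|d_k|\le K\sqrt{t_k}$ and $|r_k|\le K/\sqrt{t_k}$. Since $t_k\to\infty$ by Lemma 5, we obtain

$$J_k+d_k^Tr_k\le e_N+o(1).\tag{14}$$

On the other hand, $\nabla q(z_k)=z_k+o(t_k^{-1/2})$ and $\alpha_k/t_k\to0$, so

$$d_{k+1}-d_k=\alpha_k\Big(\nabla q(z_k)-\frac{\mu}{\sqrt{t_{k+1}}+\sqrt{t_k}}\Big)=\alpha_k\big(r_k+o(t_k^{-1/2})\big).$$

Using (14) and $J_k\ge0$, we find

$$|d_{k+1}|^2-|d_k|^2=2\alpha_k\big(d_k^Tr_k+o(1)\big)\le2\alpha_k\big(e_N+o(1)\big).$$

Summation gives $\limsup|d_k|^2/t_k\le2e_N$. Returning to (13) and (14), we conclude that

$$\limsup_{k\to\infty}\|X_k-Y_\infty\|_F^2\le K\big(e_N+\sqrt{e_N}\big).$$

Since $e_N\to0$, the accumulation points of $\{X_k\}$ lie in balls of arbitrarily small radius. The bounded sequence $\{X_k\}$ therefore converges to a point $\bar X$, which is optimal.

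Finally, in either case, let $Y$ be any optimal solution. Since $\psi(Y)=0$, Lemma 4 bounds $X_k^{-1}\bullet Y$. Thus $Y\preceq K_YX_k$ for a constant $K_Y$, and so $Y\preceq K_Y\bar X$. For small $s>0$, the point $\bar X+s(\bar X-Y)$ is then feasible, and $\ell$ and $z$ vanish there, so it is optimal. As $Y$ was arbitrary, $\bar X$ lies in the relative interior of the optimal set. □

**Corollary 1** *Under Assumptions 1 and 2, the conclusions of Theorem 2 hold from every $X_0\in\mathcal P^{++}$ for Rule A. They also hold for Rule B if $\sum a_k^2<\infty$ and either $f$ is linear or $c(x)=\max(c_1x,c_3)$.*

*Proof* By Theorem 1, it suffices to show that $\delta_k=O(a_k)$. This is clear for Rule A. For Rule B, the matrices $X^{1/2}SX^{1/2}$ and $SX$ are similar, so $\nu(X_k)\le\sqrt n\,\|S_kX_k\|$. Hence $\delta_k\le\sqrt n\,a_k/c(\|S_k\|)$. In both stated cases $c(\|S_k\|)$ is bounded away from zero: if $f=C\bullet X$, then $\|S_k\|$ is at least the distance from $C$ to the span of the $A_i$, which is positive because $S_0\neq0$. □

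## 6 Sharpness of the conditions

We now show that the remainders $R_k$ in (2), if they are not summable, can drive the iterates around the optimal set. The notation introduced in this section is local to it.

Let $0<\eta<1$. The variables are $u\in\mathbb R^2$ and $y=(v_1,s_1,\dots,v_4,s_4)\in\mathbb R^8$. Put

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad p^j(u)=\begin{pmatrix}4\\7\end{pmatrix}+J^ju\quad(j=1,\dots,4).$$

Let $M(u,y)$ be the block diagonal matrix of order 22 with blocks

$$M_0(u)=\begin{pmatrix}\eta+u_1&u_2\\u_2&\eta-u_1\end{pmatrix},\qquad\begin{pmatrix}p^j_1(u)&v_j\\v_j&s_j\end{pmatrix},\quad\begin{pmatrix}p^j_2(u)&v_j\\v_j&s_j\end{pmatrix},\quad(v_j)\qquad(j=1,\dots,4).$$

Consider the problem

$$\min\ c^Ty:=s_1+s_2+s_3+s_4\quad\text{s.t.}\quad M(u,y)\succeq0.\tag{15}$$

Since $M$ is affine and injective, this is a linear instance of (P) in $X=M(u,y)$, and Assumption 1 holds. Its optimal set is the disk $\{|u|\le\eta,\ y=0\}$.

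Let $F=-\ln\det M$. In the coordinates $(u,y)$, an affine scaling step $d=(d_u,d_y)$ of size $\alpha$ and radius $\delta$ satisfies

$$\nabla^2F\,d=-\alpha(0,c),\qquad\delta^2=d^T\nabla^2F\,d .$$

With $\xi_j=v_j^2/s_j$, we have $F=F_0+F_1$, where $F_0=-\ln(\eta^2-|u|^2)$ and

$$F_1=-\sum_{j=1}^4\Big[\ln(p_1^j-\xi_j)+\ln(p_2^j-\xi_j)+\tfrac12\ln\xi_j+\tfrac52\ln s_j\Big].$$

The function $F_1$ does not depend on $\eta$. Its Hessian is positive definite, because the blocks other than $M_0$ determine $(u,y)$. For $\Lambda=\operatorname{diag}(\frac12,1,\dots,\frac12,1)$ we have $\Lambda c=c$ and

$$F_1(u,t^\Lambda y)=F_1(u,y)-10\ln t\qquad(t>0).\tag{16}$$

For $|u|\le1$, the equation $\nabla_yF_1+c=0$ has a unique solution $y(u)$. It is given by $s_j=5/2$ and $\xi_j=\xi(p^j(u))$, where $\xi(p)\in(0,p_1)$ solves

$$\frac{\xi}{p_1-\xi}+\frac{\xi}{p_2-\xi}=\frac12 .$$

Define $b_i(p)=\xi(p)/(p_i-\xi(p))^2$ for $i=1,2$, and $\omega(u)=\sum_jJ^{-j}b(p^j(u))$. At $p=(4,7)$ we have $\xi=1$ and $d\xi=(4\,dp_1+dp_2)/23$, and

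$$db_1=\tfrac5{27}\,d\xi-\tfrac2{27}\,dp_1,\qquad db_2=\tfrac1{27}\,d\xi-\tfrac1{108}\,dp_2 .$$

The Jacobian of $b$ at this point is therefore

$$B=\frac1{2484}\begin{pmatrix}-104&20\\16&-19\end{pmatrix}.$$

We have $\omega(0)=0$ and $\omega'(0)=\sum_jJ^{-j}BJ^j=2(\operatorname{tr}B)I+2(B_{21}-B_{12})J$. Identifying $\mathbb R^2$ with $\mathbb C$, so that $J$ is multiplication by $\mathrm i$, we obtain

$$-\tfrac14\omega(u)=\gamma u+O(|u|^2),\qquad\gamma=\frac{123+4\mathrm i}{4968}.\tag{17}$$

What matters is that the real and imaginary parts of $\gamma$ are both positive.

For an interior feasible point $(u,y)$ and $t>0$, let

$$\theta=\nabla_uF(u,y),\qquad r=-\nabla_yF_1(u,t^\Lambda y)-c .$$

In Lemma 6 and the proof of Theorem 3, all constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\eta$.

**Lemma 6** *For all sufficiently small $\eta$, the following holds. Suppose that $|r|\le\eta^2$, and take a step of size $\alpha$ and radius $\delta\le\eta^4$. Put $h=\alpha/t$, and let $r^+$ and $\theta^+$ correspond to the new point and to $t^+=t+\alpha$. Then*

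(i) $h\le\delta\le4h$;

(ii) $|r^+|\le\eta^2$;

(iii) $\theta^+=\theta+h^2\big(\gamma u+O(\eta^2)\big)$.

*Proof* By (16), the change of variables $y\mapsto t^\Lambda y$ alters $F$ by a constant, preserves $\theta$, and multiplies the objective by $t$. We may thus assume that $t=1$ and $\alpha=h$.

By the implicit function theorem, compactness of $\{|u|\le1\}$ and strict convexity of $F_1$, we have $y=y(u)+O(\eta^2)$. So $(u,y)$ lies in a fixed compact subset of the domain of $F_1$. Near this set the derivatives of $F_1$ up to order four are bounded. Also $\nabla^2F\succeq\nabla^2F_1\succeq\kappa I$ at $(u,y)$, for an absolute constant $\kappa>0$.

Proof of (i). Differentiating (16) at $t=1$ gives $(\nabla_yF_1)^T\Lambda y=-10$. Hence $c^Ty=10+O(\eta^2)$, and a further differentiation gives

$$\nabla^2F\,(0,\Lambda y)=\nabla^2F_1\,(0,\Lambda y)=(0,c+\Lambda r).\tag{18}$$

Consequently,

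$$d=-h(0,\Lambda y)+e,\qquad\nabla^2F\,e=h(0,\Lambda r),\qquad|e|=O(h\eta^2).\tag{19}$$

Thus $\delta^2=-h\,c^Td_y=h^2(10+O(\eta^2))$, which proves (i). In particular, $h\le\eta^4$.

Proof of (ii). Since $(\nabla^2F_1d)_y=-hc$, the value of $-\nabla_yF_1$ at the new point is $(1+h)c+r+O(h^2)$. By (16) and $\Lambda c=c$,

$$r^+=(1+h)^{-\Lambda}\big(r+O(h^2)\big),\qquad\text{so}\qquad|r^+|\le\frac{\eta^2+O(h\eta^4)}{1+h/3}\le\eta^2 .$$

Proof of (iii). Since $(\nabla^2F\,d)_u=0$, we have $\theta^+-\theta=E_0+E_1$. Here $E_i$ is the remainder in the first order Taylor expansion of $\nabla_uF_i$ along $d$.

By (19), $E_1$ equals $h^2$ times the coefficient of $x^2$ in $\nabla_uF_1\big(u,y(u)-x\Lambda y(u)\big)$, up to an error $O(h^2\eta^2)$. Along this line, $\xi_j$ is multiplied by

$$\frac{(1-x/2)^2}{1-x}=1+\frac{x^2}4+O(x^3).$$

Since

$$\nabla_uF_1=-\sum_jJ^{-j}\Big(\frac1{p_1^j-\xi_j},\frac1{p_2^j-\xi_j}\Big)^T,$$

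that coefficient is $-\omega(u)/4$. By (17) and $|u|<\eta$, we get $E_1=h^2(\gamma u+O(\eta^2))$.

For $E_0$, put $m_0=\eta^2-|u|^2$. Then $\nabla^2F_0\succeq(2/m_0)I$ and $\|M_0^{-1}\|\le2/m_0$. By (18) and (19),

$$\nabla^2F_0\,d_u=-(\nabla^2F_1d)_u=-(\nabla^2F_1e)_u=O(h\eta^2).$$

The radius $\chi$ of the step in the block $M_0$ therefore satisfies $\chi^2=d_u^T\nabla^2F_0\,d_u=O(m_0h^2\eta^4)$. The gradient $\nabla F_0$ is a fixed linear function of $M_0^{-1}$. Lemma 1, applied to this block, gives

$$E_0=O\big(\chi^2\|M_0^{-1}\|\big)=O(h^2\eta^4).\qquad\square$$

**Theorem 3** *There is a linear instance of (P), satisfying Assumption 1 and having a two-dimensional disk as its optimal set, and a nonempty relatively open set $\mathcal U\subset\mathcal P^{++}$ with the following property. For every $X_0\in\mathcal U$ and all radii $\delta_k\in(0,1)$ with $\sum\delta_k^2=\infty$, the iterates satisfy $f(X_k)\to f^*$, but their set of accumulation points is the whole boundary circle of the disk.*

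*Proof* First consider (15) with a small fixed $\eta$ and radii $\delta_k\le\eta^4$. Put $t_0=1$, $t_{k+1}=t_k+\alpha_k$ and $h_k=\alpha_k/t_k$. Let $\mathcal U$ be the open set of interior feasible points with $|r_0|<\eta^2$ and $|\theta_0|>\eta^{-2}$. It contains $(u,y(u))$ whenever $|u|<\eta$ is close enough to $\eta$.

By Lemma 6, $|r_k|\le\eta^2$ for all $k$, and $\sum h_k^2=\infty$. Hence $\sum h_k=\infty$ and $t_k\to\infty$. As $t_k^\Lambda y_k$ is bounded, $y_k\to0$. Moreover,

$$\theta_k=\frac{2u_k}{\eta^2-|u_k|^2}+O(1).$$

If $|\theta_k|\ge\eta^{-2}$, this implies $\eta-|u_k|\le4/|\theta_k|$ and $u_k/|u_k|=\theta_k/|\theta_k|+O(1/|\theta_k|)$. Therefore

$$u_k=\eta\frac{\theta_k}{|\theta_k|}+O\Big(\frac1{|\theta_k|}\Big),\tag{20}$$

and Lemma 6(iii) becomes

$$\frac{\theta_{k+1}}{\theta_k}=1+\kappa_k\big(\gamma+O(\eta)\big),\qquad\kappa_k=\frac{\eta h_k^2}{|\theta_k|}.$$

For small $\eta$, it follows that

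$$|\theta_k|+\tfrac12\eta h_k^2\operatorname{Re}\gamma\le|\theta_{k+1}|\le(1+\kappa_k)|\theta_k|,\qquad\tfrac12\kappa_k\operatorname{Im}\gamma\le\arg\frac{\theta_{k+1}}{\theta_k}\le2\kappa_k\operatorname{Im}\gamma .$$

By induction, these relations hold for all $k$. The first inequality gives $|\theta_k|\to\infty$, so $\kappa_k\to0$. The second then forces $\sum\kappa_k=\infty$. Thus the argument of $\theta_k$ increases without bound, by increments that tend to zero. By (20), the accumulation points of $u_k$ are exactly the points of the circle $|u|=\eta$.

To allow all radii in $(0,1)$, replace $M$ by the direct sum of $N\ge\eta^{-8}$ copies of $M$. This replaces $F$ by $NF$. The directions are unchanged up to a positive factor, and a step of radius $\delta$ in the new problem is a step of radius $\delta/\sqrt N\le\eta^4$ in (15). □

**Corollary 2** *Let $\{a_k\}\subset(0,1)$ be arbitrary, and use the trial steps $\bar\alpha_k=a_k/\nu(X_k)$ in Step 1. The following are equivalent:*

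(a) *$\sum a_k=\infty$ and $\sum a_k^2<\infty$;*

(b) *for every problem satisfying Assumptions 1 and 2 and every $X_0\in\mathcal P^{++}$, the iterates converge to an optimal solution;*

(c) *the same holds for every linear SDP that satisfies Assumption 1 and has a nonempty bounded optimal set.*

*Proof* Corollary 1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c). For linear objectives $\delta_k=a_k$, so Theorem 3 gives $\sum a_k^2<\infty$. If $\sum a_k<\infty$, then $X_k\succeq\prod_{j\ge0}(1-a_j)\,X_0\succ0$ for all $k$. The iterates then cannot approach the optimal set of (15), which consists of singular matrices. □

The last example shows that twice differentiability in Assumption 2 cannot be replaced by strong convexity and a Lipschitz gradient. Oscillating objectives have been used in a similar way for central paths [6].

**Proposition 1** *Let $g(v)=\int_0^vx\,(2+\sin\ln|x|)\,dx$, which is strongly convex and has a Lipschitz derivative. For the problem*

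$$\min\ s+g(v)\quad\text{s.t.}\quad\begin{pmatrix}u&v\\v&s\end{pmatrix}\oplus(v)\succeq0,$$

*no sequence (1) in $\mathcal P^{++}$ with $\sum\delta_k^2<\infty$ converges to an optimal solution.*

*Proof* The properties of $g$ follow from $|g''-2|\le\sqrt2$ away from $0$. Suppose that $(u_k,v_k,s_k)$ converges to an optimal solution, which has the form $(\bar u,0,0)$. We may assume that $\delta_k\le1/2$. Put $t_k=\sum_{j<k}\alpha_j$, $m_k=u_ks_k-v_k^2$, and

$$P_k=\frac{s_k}{m_k},\qquad Q_k=\frac{u_k}{m_k},\qquad V_k=\frac1{v_k}-\frac{2v_k}{m_k}.$$

Pairing (2) with the three coordinate directions gives

$$0\le P_{k+1}-P_k\le\varepsilon_kP_k,\qquad0\le Q_{k+1}-Q_k-\alpha_k\le\varepsilon_kQ_k,$$

$$|V_{k+1}-V_k-\alpha_kg'(v_k)|\le\varepsilon_k\big(|V_k|+4\sqrt{P_kQ_k}\big).\tag{21}$$

Thus $P_k$ has a finite positive limit, and $\bar u>0$ because $u_k\ge1/P_k$. Gronwall's inequality gives $Q_k=O(1+t_k)$. Since $Q_k\ge1/s_k\to\infty$, we get $t_k\to\infty$ and then $Q_k/t_k\to1$. Also $Q_{k+1}/Q_k\to1$ because $\delta_k\to0$, so $t_{k+1}/t_k\to1$.

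From $v_k^2=u_k(u_kP_k-1)/Q_k$, we see that $\sqrt{t_k}\,v_k$ converges to some $b\ge0$. Then (21) and Gronwall's inequality give $V_k=O(\sqrt{t_k})$. Since $V_k=1/v_k-2v_kQ_k/u_k$, it follows that $b>0$ and that $V_k/\sqrt{t_k}$ converges.

However, summing (21) and using the Lipschitz continuity of $g'$, we obtain

$$V_k=\int_0^{t_k}g'(b/\sqrt t)\,dt+o(\sqrt{t_k})=b\sqrt{t_k}\,\big(4+\sin\phi_k+\cos\phi_k+o(1)\big),$$

where $\phi_k=\ln(b/\sqrt{t_k})$. As $\phi_k\to-\infty$ with increments tending to zero, $V_k/\sqrt{t_k}$ has no limit. This is a contradiction. □

## 7 Concluding remarks

For linear and convex quadratic SDP, and more generally under Assumption 2, a prescribed sequence of Dikin radii guarantees convergence to an optimal solution exactly when it is square summable but not summable. These are the conditions familiar from stochastic approximation. Here the second order error comes from the remainders $R_k$ rather than from noise.

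Two questions are not settled. First, Theorem 3 concerns the radii actually taken, and those of Rule B can be much smaller than $a_k$. We do not know whether Rule B gives strong convergence for linear SDP when $\sum a_k^2=\infty$. Second, outside Assumption 2 our positive result is only Theorem 1. Proposition 1 rules out square summable radii as a remedy for general convex objectives, but it does not rule out every adaptive strategy, and it does not address the diagonal case.

## References

1. Alvarez, F., Bolte, J., Brahic, O.: Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim. **43**, 477–501 (2004)
2. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
3. De Marchi, A., Malitsky, Y., Taylor, A.B.: Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834 (2026)
4. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Sov. Math. Dokl. **8**, 674–675 (1967)
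5. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
6. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
7. Halická, M., de Klerk, E., Roos, C.: On the convergence of the central path in semidefinite optimization. SIAM J. Optim. **12**, 1090–1099 (2002)
8. Losert, V., Akin, E.: Dynamics of games and genes: discrete versus continuous time. J. Math. Biol. **17**, 241–251 (1983)
9. Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. **28**, 333–354 (2018)
10. Monteiro, R.D.C., Wang, Y.: Trust region affine scaling algorithms for linearly constrained convex and concave programs. Math. Program. **80**, 283–313 (1998)
11. Muramatsu, M.: Affine scaling algorithm fails for semidefinite programming. Math. Program. **83**, 393–406 (1998)
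12. Qian, X., Liao, L.-Z.: Analysis of the primal affine scaling continuous trajectory for convex programming. Pac. J. Optim. **14**, 261–272 (2018)
13. Qian, X., Liao, L.-Z., Sun, J.: A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming. Math. Program. **179**, 1–19 (2020)
14. Sun, J.: A convergence analysis for a convex version of Dikin's algorithm. Ann. Oper. Res. **62**, 357–374 (1996)
15. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
16. Tseng, P., Luo, Z.-Q.: On the convergence of the affine-scaling algorithm. Math. Program. **56**, 301–319 (1992)
17. Tsuchiya, T., Muramatsu, M.: Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. SIAM J. Optim. **5**, 525–551 (1995)
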